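# Target-following framework for volume and sampling: optimal parallel query depth for classes of convex bodies of bounded VC dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex body $K\subset\mathbb R^m$ lies between the balls of radii $1$ and $R$ about the origin, and is accessed through rounds of $Q$ simultaneous membership queries. Suppose that $K$ belongs to a known class of VC dimension $v$. Feasible regions of linear, symmetric cone and hyperbolic programs of polynomial size form such classes, with $v$ polynomial. For $\mathrm{poly}(m,v)\le Q\le e^m$, we prove that $O(\sqrt{m/\log Q}\,\log(mR))$ rounds suffice to reconstruct $K$ up to a fraction $O(Q^{-1/2})$ of its volume, and hence to estimate its volume and to sample from it. The algorithm is deterministic, and its computation between rounds is unrestricted. It follows a sequence of log-concave targets, with a corrector based on the Prékopa–Leindler inequality for a union of candidate bodies. For $R\ge m^3$ and $m\log R\le Q\le e^{cm}$, we prove a lower bound of the same order, even for randomized algorithms on polytopes. For polytopes with polynomially many inequalities and a separation oracle, the bound is attained in randomized polynomial time. Arbitrary convex bodies are not covered.

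*Mathematics Subject Classification.* 90C25; 90C51; 52A38; 68Q17.

*Key words and phrases.* Target-following algorithm; convex conic programming; volume computation; parallel oracle complexity; flags of faces; VC dimension.

## 1. Introduction

This paper concerns the feasible region $K\subset\mathbb R^m$ of a convex conic program

$$\sup\Big\{\langle b,y\rangle:\ \mathbf c-\sum_{j=1}^m y_j\mathbf a_j\in\Omega\Big\},\tag{1.1}$$

where $\Omega$ is a closed convex cone. We assume that $y=0$ is strictly feasible and that $K$ is bounded, in the quantitative form

$$B\subseteq K\subseteq RB,\tag{1.2}$$

with $B$ the Euclidean unit ball. A compact convex set satisfying (1.2) will be called a *body*.

The cone and the constraint data are hidden. In each *round*, an algorithm submits at most $Q$ points, chosen in the light of earlier rounds, and learns which of them lie in $K$. We ask how many rounds are needed to estimate the volume of $K$, to sample from $K$, or to solve (1.1).

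The target-following framework of Mizuno [22] and of Jansen, Roos, Terlaky and Vial [16] divides an interior-point algorithm into two parts. One is a sequence of targets, each close to its predecessor. The other is a corrector, which turns a rough approximation of a target into an accurate one. Chua [8] identified the weighted barriers of linear programming with weighted flags of faces, and deduced a bijective target map for every convex cone. For symmetric cones he also analyzed an algorithm that reaches the central path from any strictly feasible pair. For other cones, the map needs a barrier for every face, and no algorithm was obtained.

We keep this division but change the objects, so that no barrier is needed. Our targets define log-concave measures, and our iterate is the collection of bodies consistent with the answers received. The square root in the iteration bounds of interior-point methods survives the change. For the classes of bodies and the range of parameters in Corollary 2, the number of rounds needed for volume estimation and for sampling is

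$$\Theta\Big(\sqrt{m/\log Q}\ \log R\Big).$$

The rank of the cone and the size of the data affect only how large $Q$ must be.

**Definition 1** (Target). A *target* is a convex function $\varphi:\mathbb R^m\to\mathbb R$. It defines the measures

$$\nu_\varphi(A)=\int_A e^{-\varphi(y)}\,dy,\qquad \mu_{K,\varphi}(A)=\frac{\nu_\varphi(A\cap K)}{\nu_\varphi(K)}.$$

Its *oscillation* is $\operatorname{osc}\varphi=\max_{RB}\varphi-\min_{RB}\varphi$.

Throughout, $C$, $c$, $m_0$ and all implied constants are positive and absolute.

1.1. **Linear programming revisited.** Suppose that $K$ is defined by a hidden list of $N$ linear inequalities. A *separation oracle* answers each query outside $K$ with a violated inequality from the list.

The inequalities found so far define a body $P\supseteq K$. If $K$ carries half the mass of $\mu_{P,\varphi}$, then a large sample from this measure reveals enough inequalities to remove nearly all the mass outside $K$. The target can then be moved. This gives our first result.

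**Theorem 1** (Polytopes). *Let $K$ be a body defined by $N$ inequalities and given by a separation oracle, with $N$ known. Let $\phi$ be a linear function, possibly zero, with $\operatorname{osc}\phi\le H$, where $H\ge1$. Let $2\le\alpha\le m/2$ and $Q\ge Ce^\alpha\log(N\log(mRH))$. There is a randomized algorithm that uses*

$$O\Big(\frac{e^\alpha N\log N}{Q}+\sqrt{\frac m\alpha}\,\log(mRH)\Big)$$

*rounds and, with probability at least $9/10$, returns an explicit body $P\supseteq K$ with $\mu_{P,\phi}(K)\ge1/2$. Its number of arithmetic operations is polynomial in $m$, $N$, $Q$ and $\log(RH)$.*

Take $\phi=0$. Rejection from $P$ then produces uniform points of $K$, and $O(\varepsilon^{-2})$ further non-adaptive queries estimate $\operatorname{vol}K/\operatorname{vol}P$ to relative error $\varepsilon$. The volume of $P$ is estimated without queries [20].

Two choices of parameters are of interest, whenever they are admissible. With $\alpha=2$ and $Q=\lceil N/\sqrt m\rceil$, finding $P$ takes $O(\sqrt m\log(NR))$ rounds and only $O(N\log(NR))$ queries in total. With $\alpha=\frac12\log Q$ and $Q\ge N^4$, it takes $O(\sqrt{m/\log Q}\,\log(mR))$ rounds.

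1.2. **Extension to convex conic programming.** This argument fails for curved bodies. A polytope with polynomially many facets that contains a ball has exponentially larger volume than the ball. We therefore approximate $K$ by members of a class $\mathcal C$ to which it is known to belong.

The *VC dimension* of $\mathcal C$ is the largest size of a finite set all of whose subsets are cut out by members of $\mathcal C$. It is polynomial in the size of the program for linear, symmetric cone and hyperbolic programs; see Appendix A.

An approximation from $\mathcal C$ need not contain $K$. The part of $K$ that it misses is never sampled, yet this part may carry most of the mass at a later target. Moreover, exponentially many candidates may remain, each protruding in its own direction. Our main observation, Lemma 5, is that candidates which nearly agree on a slight dilate of the approximation have a union of small measure, after a negligible truncation. Consequently polynomially many candidates nearly cover every other one.

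**Theorem 2** (Classes of bounded VC dimension). *Let $\mathcal C$ be a class of bodies of VC dimension at most $v$, where $v\ge1$, and let $(Cmv)^{16}\le Q\le e^m$. Let $\phi$ be a target with $\operatorname{osc}\phi\le H$, where $H\ge1$. There is a deterministic algorithm, with unrestricted computation between rounds, that uses*

$$O\Big(\sqrt{\frac m{\log Q}}\,\log(mRH)\Big)$$

*rounds of membership queries to any $K\in\mathcal C$, and returns $\widehat K\in\mathcal C$ with*

$$\mu_{K,\phi}(K\setminus\widehat K)\le Q^{-1/2},\qquad \mu_{\widehat K,\phi}(\widehat K\setminus K)\le Q^{-1/2}.$$

**Corollary 1.** *Let $\mathcal C$, $Q$ and the model of computation be as in Theorem 2.*

(1) *After $O(\sqrt{m/\log Q}\,\log(mR))$ rounds, one can determine $\operatorname{vol}K$ within a factor $1+2Q^{-1/2}$. Without further queries, one can also sample from a distribution within total variation distance $Q^{-1/2}$ of the uniform distribution on $K$.*

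(2) *For $\|b\|=1$ and $0<\varepsilon\le1$, a feasible solution of (1.1) with value within $\varepsilon$ of the optimum can be found deterministically in $O(\sqrt{m/\log Q}\,\log(mR/\varepsilon))$ rounds.*

1.3. **Hidden flags and a matching lower bound.** In [8], a positive vector is described by a flag of faces of the orthant together with a sequence of weights. Our hard instances are polytopes whose cross-sections are simplices. The corner of the simplex is a vector of this kind, and its flag is hidden and lengthens as the height increases.

**Theorem 3** (Lower bound). *Let $m\ge m_0$, $R\ge m^3$ and $m\log R\le Q\le e^{cm}$. Consider the bodies defined by a list of at most $m\log R$ linear inequalities, with the oracle that returns the first violated inequality. No randomized algorithm with at most $c\sqrt{m/\log Q}\,\log R$ rounds can do any of the following for all such bodies:*

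(1) *estimate the volume within a factor $2^m$, with probability at least $2/3$;*

(2) *produce a point whose law is within total variation distance $1/2$ of uniform;*

(3) *find, with probability at least $1/2$, a feasible point whose last coordinate is within $1$ of its maximum.*

This oracle is at least as informative as a membership oracle. Corollary 1 and Theorem 3 therefore give the following.

**Corollary 2.** *Let $m\ge m_0$ and $R\ge m^3$. Let $\mathcal C$ be a class of bodies of VC dimension at most $v$ that contains the polytopes of Theorem 3. Suppose that $\max\{(Cmv)^{16},m\log R\}\le Q\le e^{cm}$. Then the least number of rounds of membership queries is $\Theta(\sqrt{m/\log Q}\,\log R)$ for volume estimation within any factor in $[1+2Q^{-1/2},2^m]$. The same holds for sampling within any total variation distance in $[Q^{-1/2},1/2]$.*

When $R$ and $Q$ are polynomial in $m$, this number is $\Theta(\sqrt{m\log m})$.

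1.4. **Comparison with existing results.** Dyer, Frieze and Kannan [10] gave the first randomized polynomial-time volume algorithm. Our sequence of targets is the annealing schedule of Lovász and Vempala [19] and of Kalai and Vempala [17], and Lemma 1 is theirs. Abernethy and Hazan [1] showed that this schedule traces the central path of the entropic barrier [6].

The annealing algorithms have about $\sqrt m$ phases, but each phase runs a Markov chain for polynomially many consecutive queries. In Theorem 2 a phase takes two rounds. The parallel samplers of Anari, Chewi and Vuong [2] assume a smooth potential, and their depth depends on its smoothness. We know of no earlier published bound sublinear in $m$ for volume or sampling with a membership oracle.

For the parallel minimization of nonsmooth convex functions, Nemirovski [23] proved a lower bound of about $m^{1/3}\log(1/\varepsilon)$ rounds. Bubeck, Jiang, Lee, Li and Sidford [7] raised the dependence on $m$ to about $\sqrt m$, by shielding Nemirovski's chain of linear pieces with a non-polyhedral wall. See [15] for the upper bounds in that model. Section 4 borrows the ideas of a chain and a shield. Our shield is one linear inequality, our oracle describes a set rather than a function, and the resulting bound is tight up to a constant.

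When the data are known, Lee and Sidford [18] solve linear programs in $\widetilde O(\sqrt m)$ iterations, and Song and Zhang [25] extend their barrier to semidefinite programs. The sampling of violated constraints in Theorem 1 is in the spirit of Clarkson [9], and Theorem 2 uses the $\varepsilon$-net theorem [4, 14]. Some restriction on $\mathcal C$ is necessary in Theorem 2, since deterministic volume estimation for arbitrary bodies needs exponentially many queries [3].

1.5. **Organization of paper.** Section 2 constructs the sequence of targets. Section 3 describes and analyzes the two algorithms, and Section 4 proves the lower bound. The facts about VC dimension are collected in Appendix A.

## 2. Targets and their measures

2.1. **Log-concave measures.** We use four standard facts. Let $\nu$ be a measure on $\mathbb R^m$ with a log-concave density, and let $\mu$ be a probability measure with a log-concave density $f$.

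**(F1)** For nonempty compact sets $A,W$ and $0<\theta<1$, we have $\nu((1-\theta)A+\theta W)\ge\nu(A)^{1-\theta}\nu(W)^\theta$. The sets need not be convex. Marginals of log-concave functions are log-concave [24].

**(F2)** Every closed halfspace containing the barycenter of $\mu$ has measure at least $1/e$. A log-concave density on $\mathbb R$ with variance $1$ is bounded by $1$ [21, Section 5]. Hence, if $\mu$ has barycenter $0$ and identity covariance, its closed support contains $e^{-1}B$.

**(F3)** If $\mu$ has barycenter $0$, then $\sup f\le e^mf(0)$ [12].

**(F4)** If $A$ is convex and symmetric and $\mu(A)\ge2/3$, then $\mu(\mathbb R^m\setminus tA)\le2^{-t/2}$ for $t\ge1$ [5].

2.2. **Proximity of targets.** For a body $K$ and targets $\varphi,\varphi'$, put

$$\Delta_K(\varphi,\varphi')=\log\frac{\int_Ke^{-\varphi}\,\int_Ke^{-(2\varphi'-\varphi)}}{\big(\int_Ke^{-\varphi'}\big)^2}.$$

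The Cauchy–Schwarz inequality gives, for every measurable set $A$,

$$\mu_{K,\varphi'}(A)\le\sqrt{e^{\Delta_K(\varphi,\varphi')}\,\mu_{K,\varphi}(A)}.\tag{2.1}$$

With $g=e^{\varphi-\varphi'}$ and expectations under $\mu_{K,\varphi}$, we have $e^{\Delta_K}=\mathbb Eg^2/(\mathbb Eg)^2\le\max_Kg/\min_Kg$. Thus

$$\Delta_K(\varphi,\varphi')\le\operatorname{osc}(\varphi-\varphi').\tag{2.2}$$

**Lemma 1** (cf. [17, 19]). *For every body $K$, every target $\psi$ and $|\xi|\le1/2$,*

$$\Delta_K((1+\xi)\psi,\psi)\le2m\xi^2.$$

*Proof.* For $\beta>0$, a change of variables gives

$$G(\beta):=\beta^m\int_Ke^{-\beta\psi}=\int_{\beta K}e^{-\beta\psi(z/\beta)}\,dz.$$

The set $\{(z,\beta):z\in\beta K,\ \beta>0\}$ and the function $\beta\psi(z/\beta)$ are convex, so $G$ is log-concave by (F1). The inequality $G(1+\xi)G(1-\xi)\le G(1)^2$ says that $\Delta_K\le-m\log(1-\xi^2)$, which is at most $2m\xi^2$. □

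2.3. **Choice of targets.** Adapting the terminology of [8, 22], we call $\varphi_0,\dots,\varphi_J$ an *$\alpha$-sequence* if $\Delta_K(\varphi_j,\varphi_{j+1})\le\alpha$ for every $j<J$ and every body $K$.

**Lemma 2.** *Let $2\le\alpha\le m/2$, and let $\phi$ be a target with $\operatorname{osc}\phi\le H$, where $H\ge1$. There is an $\alpha$-sequence from $\varphi_0=4m\|\cdot\|$ to $\varphi_J=\phi$ with $J=O(\sqrt{m/\alpha}\,\log(mRH))$. Its members are nonnegative multiples of $\|\cdot\|$ or of $\phi$. Moreover, every body $K$ satisfies*

$$\mu_{K,\varphi_0}(K\setminus B)\le e^{-m}.\tag{2.3}$$

*Proof.* Let $\xi=\sqrt{\alpha/(2m)}\le1/2$. Starting from $\beta=4m$, take the targets $\beta\|\cdot\|$, dividing $\beta$ by $1+\xi$ at each step until $\beta\le1/R$. Take next the target $0$, and then $\phi/H$. Finally take the targets $\beta\phi$, replacing $\beta$ by $\min\{1,\beta/(1-\xi)\}$ until $\beta=1$. The two steps involving $0$ are covered by (2.2), and the others by Lemma 1. There are $O(\xi^{-1}\log(mRH))$ steps.

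Under the probability measure on $\mathbb R^m$ proportional to $\nu_{\varphi_0}$, the mean of $e^{2m\|y\|}$ is $2^m$. The complement of $B$ therefore has probability at most $2^me^{-2m}\le e^{-m}$. Conditioning on a set that contains $B$ cannot increase this probability. □

## 3. Target-following algorithms

3.1. **Polytopes.** Fix the sequence of Lemma 2, and put

$$\tau=e^{-\alpha}/8,\qquad k=\Big\lfloor\frac{\tau Q}{2\log(N+1)}\Big\rfloor.$$

**Algorithm 1.** (Target-following with a separation oracle)

(1) Set $P=RB$ and $j=0$.

(2) While $j<J$:

  (a) Query $Q$ independent points drawn from $\mu_{P,\varphi_j}$.

  (b) Intersect $P$ with all the inequalities returned.

  (c) If at most $k$ distinct inequalities were returned, increase $j$ by one.

(3) Output $P$.

*Proof of Theorem 1.* The queries lie in $P$, so every inequality returned is new. At most $N/(k+1)=O(e^\alpha N\log N/Q)$ rounds leave $j$ unchanged, and $J$ rounds increase it. This proves the bound on the number of rounds, which is also at most $N+J$.

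Assume first that the sampling is exact, and condition on the history before a round. For a set $I$ of inequalities, let $P_I$ be the part of $P$ that satisfies them. If $\mu_{P,\varphi_j}(P_I\setminus K)>\tau$, then the sample misses $P_I\setminus K$ with probability at most $e^{-\tau Q}$. There are at most $(N+1)^k\le e^{\tau Q/2}$ sets $I$ of size at most $k$.

The sample always misses $P_I\setminus K$ when $I$ is the set actually returned. Hence, except with probability $e^{-\tau Q/2}$, a round that increases $j$ produces a body $P'$ with

$$\mu_{P,\varphi_j}(P'\setminus K)\le\tau.\tag{3.1}$$

Since $N>m$, the hypothesis on $Q$ makes $(N+J)e^{-\tau Q/2}\le1/20$.

Suppose that (3.1) never fails. We claim that $\mu_{P,\varphi_j}(K)\ge1/2$ throughout. It holds initially by (2.3), and it persists when $P$ shrinks. When $j$ increases, the claim and (3.1) give $\mu_{P',\varphi_j}(P'\setminus K)\le2\tau$. By (2.1),

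$$\mu_{P',\varphi_{j+1}}(P'\setminus K)\le\sqrt{2\tau e^\alpha}=1/2.$$

This proves the claim.

Finally, each $\mu_{P,\varphi_j}$ is an explicit log-concave measure on a body. By [20], it can be sampled within total variation distance $1/(20Q(N+J))$ in the stated polynomial time, without queries to $K$. Coupling with exact samples adds at most $1/20$ to the probability of failure. □

3.2. **The corrector.** Now fix a class $\mathcal C$ of VC dimension at most $v$. The iterate is the set $\mathcal V\subseteq\mathcal C$ of bodies consistent with all answers so far. It always contains $K$.

**Definition 2** (Proximity measure). The proximity of $\mathcal V$ at a target $\varphi$ is

$$d(\mathcal V;\varphi)=\sup_{K',K''\in\mathcal V}\mu_{K',\varphi}(K'\setminus K'').$$

Queries are chosen with the following form of the $\varepsilon$-net theorem, derived in Appendix A.

**Lemma 3.** *Let $\rho$ be an absolutely continuous measure of total mass at most $8$, and let $0<\tau\le1/2$. There is a set of $O(v\tau^{-1}\log(1/\tau))$ points such that $\rho(K'\setminus K'')\le\tau$ whenever $K',K''\in\mathcal C$ agree on these points.*

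We call such a set a *$\tau$-net* for $\rho$. For $0<\delta\le1$, put

$$\gamma=\frac\delta4,\qquad\ell=\log_2\frac1\gamma,\qquad\delta_0=\frac1{66\,\ell\,m^{3/2}},\qquad\theta=\frac1{4e\,\ell\,m^{3/2}}.\tag{3.2}$$

Note that $\delta_0\le1/132$ and $6\delta_0\le\theta$.

Suppose that $d(\mathcal V;\varphi)\le\delta_0$, and choose any $K_0\in\mathcal V$. In the rest of this subsection, we use affine coordinates in which $\mu_{K_0,\varphi}$ has barycenter $0$ and identity covariance. We add a constant to $\varphi$ so that $\nu=\nu_\varphi$ satisfies $\nu(K_0)=1$. In these coordinates, define

$$D=\Big(1+\frac1m\Big)K_0,\qquad S=\{y:\|y\|\le4\ell\sqrt m\}.$$

**Lemma 4.** *We have $\nu(D)\le e^2$ and $\theta S\subseteq\frac1mK_0$. Every $K'\in\mathcal V$ satisfies*

$$1-\delta_0\le\nu(K')\le1+2\delta_0,\qquad\nu(K'\setminus S)\le\gamma\,\nu(K').$$

*Proof.* For $y\in K_0$, convexity and (F3) give

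$$\varphi\big((1+\tfrac1m)y\big)\ge\varphi(y)+\frac{\varphi(y)-\varphi(0)}m\ge\varphi(y)-1.$$

Thus $\nu(D)\le(1+1/m)^me\le e^2$. The ball $\theta S$ has radius $1/(em)$, so it lies in $\frac1mK_0$ by (F2).

The bound on $d(\mathcal V;\varphi)$ shows that $\nu(K_0\cap K')$ is at least $1-\delta_0$ and at least $(1-\delta_0)\nu(K')$. Hence $1-\delta_0\le\nu(K')\le(1-\delta_0)^{-1}\le1+2\delta_0$.

By Markov's inequality, the ball of radius $2\sqrt m$ has $\mu_{K_0,\varphi}$-measure at least $3/4$. Its $\mu_{K',\varphi}$-measure is therefore at least $(3/4-\delta_0)(1-\delta_0)\ge2/3$. Applying (F4) with $t=2\ell$ gives the last inequality. □

The next lemma is the key step. Agreement on $D$ bounds the measure of a union of candidates on all of $S$, although $D$ is barely larger than $K_0$.

**Lemma 5** (Union of candidates). *Let $K_1,\dots,K_n\in\mathcal V$ satisfy $\nu(D\cap(K_i\setminus K_j))\le\delta_0/n$ for all $i,j$. Then $W=S\cap(K_1\cup\dots\cup K_n)$ satisfies $\nu(W)\le e$.*

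*Proof.* Let $A=K_0\cap K_1\cap\dots\cap K_n$. Since $K_0\subseteq D$,

$$1\ge\nu(A)\ge\nu(K_0\cap K_1)-\sum_{i=2}^n\nu(D\cap(K_1\setminus K_i))\ge1-2\delta_0.$$

Take $a\in A$ and $z\in W$, say $z\in K_i$. The point $(1-\theta)a+\theta z$ lies in $K_i$, because $a$ does. By Lemma 4, it also lies in $(1-\theta)K_0+\frac1mK_0\subseteq D$. Therefore

$$(1-\theta)A+\theta W\subseteq D\cap(K_1\cup\dots\cup K_n).$$

The set on the right has measure at most

$$\nu(K_1)+\sum_{i=2}^n\nu(D\cap(K_i\setminus K_1))\le1+3\delta_0.$$

Now (F1) gives $(1-2\delta_0)\,\nu(W)^\theta\le1+3\delta_0$. Hence $\theta\log\nu(W)\le6\delta_0\le\theta$. □

**Proposition 1** (Corrector). *If $d(\mathcal V;\varphi)\le\delta_0$, then two rounds, each of*

$$O\Big(\frac v{\delta\delta_0}\log\frac1{\delta\delta_0}\Big)$$

*membership queries, reduce $\mathcal V$ to a set $\mathcal V_2$ with $d(\mathcal V_2;\varphi)\le\delta$.*

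*Proof.* In the first round, query a $(\delta_0\gamma/4)$-net for the restriction of $\nu$ to $D$. Let $\mathcal V_1$ be the set of surviving candidates. Lemma 5 applies to any $n\le4/\gamma$ members of $\mathcal V_1$.

We now build a cover without making queries. Start with $W=\emptyset$. As long as some $K'\in\mathcal V_1$ has $\nu((S\cap K')\setminus W)>\gamma$, add $S\cap K'$ to $W$. If this could be done $\lceil3/\gamma\rceil\le4/\gamma$ times, then $\nu(W)>3$, contrary to Lemma 5. The process therefore stops earlier, with

$$\nu(W)\le e\qquad\text{and}\qquad\nu((S\cap K')\setminus W)\le\gamma\quad\text{for all }K'\in\mathcal V_1.$$

In the second round, query a $\gamma$-net for the restriction of $\nu$ to $W$, and let $\mathcal V_2$ be the set of survivors. For $K',K''\in\mathcal V_2$, Lemma 4 gives

$$\begin{aligned}\nu(K'\setminus K'')&\le\nu(K'\setminus S)+\nu((S\cap K')\setminus W)+\nu(W\cap(K'\setminus K''))\\&\le\gamma\,\nu(K')+2\gamma\ \le\ 4\gamma\,\nu(K').\end{aligned}$$

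Since $4\gamma=\delta$, this is the required bound. The number of queries follows from Lemma 3. □

3.3. **Analysis of algorithm.** Put $\delta=Q^{-1/2}$ and $\alpha=\frac14\log Q$. Under the hypotheses of Theorem 2, we have $2\le\alpha\le m/2$.

**Algorithm 2.** (Target-following with a membership oracle)

(1) Take the $\alpha$-sequence of Lemma 2, and set $\mathcal V=\mathcal C$.

(2) For $j=1,\dots,J$, apply the corrector at the target $\varphi_j$, and replace $\mathcal V$ by $\mathcal V_2$.

(3) Output any $\widehat K\in\mathcal V$.

*Proof of Theorem 2.* The hypothesis on $Q$ gives $Q^{3/32}\ge(Cm)^{3/2}$. Also $\ell=\log_2(4\sqrt Q)=O(Q^{1/32})$. For $C$ large enough, it follows that

$$Q^{-1/8}\le\delta_0.$$

Each round of the corrector thus uses $O(vQ^{5/8}\log Q)$ queries, which is at most $Q$ for $C$ large enough.

We show by induction that $d(\mathcal V;\varphi_j)\le\delta$ after step $j$. All bodies contain $B$, so (2.3) gives $d(\mathcal C;\varphi_0)\le e^{-m}\le\delta$. If the claim holds for $j$, then (2.1), applied to each candidate, gives

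$$d(\mathcal V;\varphi_{j+1})\le\sqrt{e^\alpha\delta}=Q^{-1/8}\le\delta_0.$$

Proposition 1 restores the claim for $j+1$. At the end, $K$ and $\widehat K$ both belong to $\mathcal V$, and $2J$ rounds have been used. □

*Proof of Corollary 1.* The conclusion of Theorem 2 says that

$$\nu_\phi(K\cap\widehat K)\ge(1-\delta)\max\{\nu_\phi(K),\nu_\phi(\widehat K)\}.$$

So the two masses agree within a factor $1+2\delta$, and $\mu_{K,\phi}$ and $\mu_{\widehat K,\phi}$ are within total variation distance $\delta$. Taking $\phi=0$ proves (1).

For (2), take $\phi=-\beta\langle b,\cdot\rangle$ with $\beta=3m/\varepsilon$, and output the barycenter $\widehat y$ of $\mu_{\widehat K,\phi}$. By (F2), every closed halfspace containing $\widehat y$ has $\mu_{K,\phi}$-measure at least $1/e-\delta\ge1/3$. In particular, every such halfspace meets $K$, so $\widehat y\in K$.

Let $y^*$ be optimal, and let $g(y)=\langle b,y^*-y\rangle$. The function

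$$t\mapsto t^m\int_Ke^{-tg}=\int_{t(K-y^*)}e^{\langle b,z\rangle}\,dz$$

is nondecreasing. Its logarithmic derivative at $t=\beta$ shows that $g$ has mean at most $m/\beta=\varepsilon/3$ under $\mu_{K,\phi}$. The halfspace $\{g\ge g(\widehat y)\}$ has measure at least $1/3$, so Markov's inequality gives $g(\widehat y)\le\varepsilon$. □

## 4. Lower bound from a hidden flag

Write $n=m-1$, and denote the points of $\mathbb R^m$ by $(x,s)\in\mathbb R^n\times\mathbb R$. Put

$$w=\lceil\log_2(10Q^2)\rceil,\qquad a=\frac2{\sqrt{nw}},\qquad q=e^a,\qquad T=\frac R{4m},\qquad L=\Big\lceil\frac{\log T}{2a}\Big\rceil.$$

For $c$ small and $m_0$ large, the hypotheses of Theorem 3 give $10\le w\le n/64$ and $T/64\ge\sqrt R$. In particular, $aw\le1/4$ and $a\le1/40$.

4.1. **The polytopes.** Let $s_k=q^{2k}$ and $\lambda_k=(q-1)q^{-k}$. Choose $\pi(1),\dots,\pi(L)$ independently and uniformly from $\{1,\dots,n\}$. The list of inequalities begins with

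$$0\le s\le T,\qquad x\ge0,\qquad x_1+\dots+x_n\le q+s.\tag{4.1}$$

It continues with the *links*

$$x_{\pi(k)}\ge\sum_{i\le k:\ \pi(i)=\pi(k)}\lambda_i(s-s_i),\qquad k=1,\dots,L.\tag{4.2}$$

Let $P_l$ be defined by (4.1) and the first $l$ links. Since $s_k$ is increasing, $P_l$ consists of the solutions of (4.1) with

$$x\ge u_l(s):=\sum_{k\le l}\lambda_k(s-s_k)_+\,e_{\pi(k)},$$

where $e_1,\dots,e_n$ are the unit vectors. When the indices are distinct, the faces of $\mathbb R^n_+$ spanned by $e_{\pi(1)},\dots,e_{\pi(k)}$ form the flag mentioned in Section 1.3.

For $s_l\le s\le T$, summing two geometric series gives

$$q+s-\sum_{i=1}^nu_l(s)_i=q^{l+1}+q^{-l}s.\tag{4.3}$$

Our two instances are $K^+=P_L$ and $K^-=P_L\cap\{s\le T/64\}$. The extra inequality of $K^-$ is placed last. Each list has at most $m+3+L\le m\log R$ entries.

Both polytopes contain $\{x\ge0,\ \sum_ix_i\le1,\ 0\le s\le1\}$, and hence a fixed ball of radius $1/(2n)$. Their diameters are at most $2T$. After a fixed translation and a dilation by $2n$, they satisfy (1.2). We keep the coordinates $(x,s)$.

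**Lemma 6.** *For every $\pi$, we have $\operatorname{vol}K^+>4^m\operatorname{vol}K^-$.*

*Proof.* The section of $K^+$ at height $s$ is a simplex of volume $\sigma(s)^n/n!$. Here $\sigma(s)=q+s$ for $s\le1$, and $\sigma(s)=q^{l+1}+q^{-l}s$ for $s_l\le s\le s_{l+1}$, by (4.3). Thus $\sigma$ is increasing, and

$$2\sqrt s\le\sigma(s)\le q(q+1)\sqrt s\le2.1\sqrt s\qquad(1\le s\le T).$$

Using only the heights $s\ge T/2$ for $K^+$, we obtain

$$\frac{\operatorname{vol}K^+}{\operatorname{vol}K^-}\ge\frac{(T/2)\,(\sqrt{2T})^n}{(T/64)\,(2.1\sqrt T/8)^n}\ge32\cdot5^n>4^m.\qquad\square$$

4.2. **Progress in one round.** To reach a height well above the known links, a point must be large in all the coordinates named by the next $w$ links. The last inequality of (4.1) allows it to be large in at most half of all coordinates.

**Lemma 7.** *Let $l+w\le L$. Fix $\pi(1),\dots,\pi(l)$ and a point $(x,s)$ with $s\ge s_{l+2w}$. The conditional probability that $(x,s)\in P_{l+w}$ is at most $2^{-w}$.*

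*Proof.* We may assume that $(x,s)\in P_l$. Then $z=x-u_l(s)$ is nonnegative, and (4.1) and (4.3) give

$$\sum_iz_i\le q^{l+1}+q^{-l}s\le2q^{-l}s.$$

Hence the set $I=\{i:z_i\ge4q^{-l}s/n\}$ has at most $n/2$ elements.

For $l<k\le l+w$, we have $s_k\le q^{-2w}s$. Also, since $aw\le1/4$,

$$q^{-w}(1-q^{-2w})=2e^{-2aw}\sinh(aw)\ge aw.$$

Therefore

$$\lambda_k(s-s_k)\ge a\,q^{-l-w}(1-q^{-2w})\,s\ge a^2w\,q^{-l}s=4q^{-l}s/n.$$

Membership in $P_{l+w}$ thus requires $\pi(k)\in I$ for each of these $w$ independent indices. □

*Proof of Theorem 3.* Let $t=\lfloor\frac1{16}\sqrt{n/w}\,\log R\rfloor$. Then $t-1=\Omega(\sqrt{m/\log Q}\,\log R)$ and $t\le Q$. Moreover,

$$s_{2wt}=e^{4awt}\le\sqrt R\le T/64,\tag{4.4}$$

so $2wt\le L$.

Consider an algorithm with at most $t-1$ rounds. If it outputs a point, regard that point as a query in round $t$. Define a *simulated run*, in which round $j$ is answered using the list of $P_{2wj}$. In this run, the queries of round $j$ depend only on the algorithm's random choices and on $\pi(1),\dots,\pi(2w(j-1))$.

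Call the run *bad* if, for some $j$, a query of round $j$ has $s\ge s_{2wj}$ and lies in $P_{2wj-w}$. By Lemma 7, the run is bad with probability at most $tQ2^{-w}\le1/10$.

Suppose that the run is not bad, and consider a query of round $j$. If it lies outside $P_{2wj}$, then its first violated inequality is the same for $P_{2wj}$, $K^+$ and $K^-$. If it lies in $P_{2wj}$, then $s<s_{2wj}$. It then satisfies all later links, and by (4.4) it lies in both $K^+$ and $K^-$.

The simulated run therefore coincides with the actual runs on $K^+$ and on $K^-$, and no query lies in $K^+\setminus K^-$. This happens with probability at least $9/10$.

By Lemma 6, no number is within a factor $2^m$ of both volumes. Averaged over $\pi$ and the two instances, task (1) therefore succeeds with probability at most $11/20$.

An algorithm for task (2) would, on $K^+$, output a point of $K^+\setminus K^-$ with probability at least $1/2-4^{-m}$. An algorithm for task (3) would do so with probability at least $1/2$. Both probabilities exceed $1/10$. □

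## 5. Conclusion

A target-following algorithm does not need a barrier in order to learn a feasible region. For classes of bodies of polynomial VC dimension, a two-round corrector takes the place of the Newton step. In the range of Corollary 2, the resulting number of rounds for volume and sampling is optimal up to a constant, and linear programming already supplies the worst case.

Two questions remain open. The corrector searches the class $\mathcal C$, and we do not know whether it can be implemented in polynomial time for linear matrix inequalities. We also do not obtain the same bound for randomized algorithms on arbitrary convex bodies. Theorem 2 shows that a family of instances defeating all polynomial-query algorithms with this many rounds would need superpolynomial VC dimension.

## Appendix A. VC dimension

A.1. **Nets.** We use the $\varepsilon$-net theorem [4, 14] in the following form. Given a probability measure, a finite family of measurable sets of VC dimension at most $u$, and $0<\varepsilon\le1/2$, some set of $O(u\varepsilon^{-1}\log(1/\varepsilon))$ points meets every member of measure greater than $\varepsilon$.

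*Proof of Lemma 3.* The class $\mathcal C$ is totally bounded in the Hausdorff metric, and its members contain $B$. So for each $\kappa>1$ there is a finite subclass in which every $K\in\mathcal C$ has a representative $\overline K$ with $\kappa^{-1}\overline K\subseteq K\subseteq\kappa\overline K$.

For $K',K''\in\mathcal C$, the set $E=\kappa^{-1}\overline{K'}\setminus\kappa\overline{K''}$ lies in $K'\setminus K''$. The rest of $K'\setminus K''$ lies in

$$(K'\setminus\kappa^{-2}K')\cup(\kappa^2K''\setminus K'').$$

The volume of this set tends to zero uniformly as $\kappa\to1$. Choose $\kappa$ so that its $\rho$-measure is always at most $\tau/2$.

The sets $E$ form a finite family. By Sauer's lemma, they cut out at most $(10e)^{2v}<2^{10v}$ subsets of any $10v$ points, so their VC dimension is less than $10v$. If $\rho\ne0$, normalize it and apply the theorem with $\varepsilon=\tau/16$. The resulting points meet every $E$ with $\rho(E)>\tau/2$, and hence every $K'\setminus K''$ of measure greater than $\tau$. □

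A.2. **Feasible regions of conic programs.** Suppose that the members of a class are specified by $k$ real parameters, and that membership is decided by one algorithm with at most $t$ arithmetic operations and comparisons. Then the class has VC dimension $O(kt)$ [13]. In each of the following cases, the data of (1.1) may be arbitrary real numbers.

**Example A.1** (Linear programs). For $N$ inequalities, both $k$ and $t$ are $O(mN)$.

**Example A.2** (Symmetric cone programs). A linear matrix inequality of order $n$ has $O(mn^2)$ parameters, and symmetric elimination tests it in $O(mn^2+n^3)$ operations. An element of a Euclidean Jordan algebra is a square exactly when its multiplication operator is positive semidefinite [11, Chapter III]. So this case includes every symmetric cone of dimension at most $n$.

**Example A.3** (Hyperbolic programs). Let $p$ be hyperbolic in the direction $\mathbf e$, with $p(\mathbf e)>0$. Suppose that its degree, its number of variables and the length of a division-free straight-line program for it are at most $n$. All such polynomials are computed by one program with $O(n^2)$ parameters, in which each step multiplies two affine forms in the earlier values. A point $\mathbf x$ lies in the closed hyperbolicity cone exactly when all coefficients of $t\mapsto p(\mathbf x+t\mathbf e)$ are nonnegative, and these are found by interpolation. The VC dimension is therefore polynomial in $m$ and $n$, even when $p$ itself is unknown.
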